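\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ch}{ch}
\allowdisplaybreaks

\begin{document}

\title{Exact Limits on Identifying Unused RF Channels\\ from Linear Measurements}
\author{Claude}
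\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whitespace detection asks for an unused radio-frequency (RF) channel, and not for the signals in the used ones. Several compressive sensing (CS) algorithms address this task, but the best achievable error rate has been unknown. We determine it. If $K$ out of $B$ channels are used, then the smallest worst-case error probability with $M$ noiseless linear measurements, even adaptive and randomized ones, is exactly $\binom{K}{M+1}/\binom{B}{M+1}$. It is attained by scanning $M$ random channels. For identifying $L$ unused channels, we determine the required number of measurements to within one, at every error level. Both results follow from an equivalence that holds for every task concerning the support of a signal: at large dynamic range, a linear measurement is worth exactly one query for the first used channel in a list. For Gaussian signals, we prove that scanning remains exactly optimal among all sensing matrices. Adaptive measurements can then do strictly better, but they save at most a factor of two.
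\end{abstract}

\section{Introduction}

A cognitive radio can start transmitting as soon as it knows one unused channel. Finding such a channel should be cheaper than reconstructing the spectrum, and compressive sensing (CS) is a natural candidate for doing so from few samples. Yoo \emph{et al.}~\cite{yoo} proposed zero-detection group thresholding (ZD-GroTh), which selects the channels least correlated with the measurements. G\"on\"ulta\c{s} \emph{et al.}~\cite{lmp} gave a coherence condition for its success and singled out the dynamic range of the signal as the main obstacle. Their least matching pursuit (LMP) therefore removes the strongest channels first. Zeinalkhani and Banihashemi~\cite{zb} instead use sparse matrices and look for measurements that vanish. In their experiments with very few measurements, sensing one channel per measurement performed best. All of these works analyze particular methods. They leave open how reliable whitespace detection can be with $M$ measurements, and which measurements one should take.

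The known lower bounds do not answer this question. Sharma and Murthy~\cite{sm} give mutual-information bounds for finding inactive variables, but only for nonadaptive designs with i.i.d.\ entries. The noiseless limits of Wu and Verd\'u~\cite{wv} concern recovery of the entire signal. The limits on adaptive sensing in~\cite{acd} are due to noise and disappear without it. Moreover, there is reason to expect gains from good designs: in noisy sequential search for an idle channel, both adaptivity~\cite{tcw} and the mixing of channels~\cite{gxl} are known to help.

\subsection{Contributions}
We first determine the minimax error of identifying one unused channel over all linear measurement schemes, for all problem sizes (Theorem~\ref{thm:main}). Plain scanning is optimal. The same theorem determines, to within one measurement, the cost of identifying any number of unused channels. There, mixing does pay off.

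Second, we prove the more general result behind this theorem. As the dynamic range grows, adaptive linear measurements become equivalent, one for one, to a simple combinatorial query to the support (Theorem~\ref{thm:equiv}). This holds for every loss function and every occupancy model.

Third, we show that the optimality of scanning does not depend on extreme signals. For Gaussian signals, including those of equal power, no sensing matrix has a smaller error than scanning, and no adaptive scheme beats scanning twice as many channels (Theorem~\ref{thm:gauss}). We are not aware of earlier converse results for whitespace detection that cover arbitrary linear measurements.

\subsection{Notation}
Bold letters denote vectors and matrices, and $(\cdot)^T$ and $(\cdot)^H$ are the transpose and the conjugate transpose. We write $[B]=\{1,\ldots,B\}$ and use $\one\{\cdot\}$ for indicators. Gaussian vectors are zero-mean, complex, and circularly symmetric.

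\section{System Model and Baseline Schemes}
We now define the detection task and describe two elementary schemes, which will turn out to be essentially optimal.

\subsection{Block-Sparse Signals and Linear Measurements}
As in~\cite{lmp}, the spectrum $\bx\in\C^N$ consists of $B$ blocks $\bx_i\in\C^{N_i}$, one per channel. The set of used channels is $\U=\{i:\bx_i\neq\mathbf 0\}$. Unless stated otherwise, $|\U|=K$ with $1\le K<B$.

A \emph{scheme} takes $M$ measurements $y_m=\ba_m^T\bx$ and then produces an output from a finite set. The row $\ba_m\in\C^N$ is any measurable function of $y_1,\ldots,y_{m-1}$ and of a random seed that is independent of $\bx$. The scheme is \emph{nonadaptive} if its rows depend only on the seed, so that $\by=\bA\bx$. We impose no limit on precision, energy, or computation.

In whitespace detection, the output is a set of $L$ channels, where $1\le L\le B-K$. An \emph{error} occurs if one of them is used. The task in~\cite{lmp} is $L=1$. The minimax error is
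\begin{align*}
P^\star(M,L)=\inf_{\text{schemes}}\ \sup_{\bx:\,|\U|=K}\Pr[\text{error}].
\end{align*}
A scheme can add independent noise to its own data. All of our lower bounds therefore remain valid with additive noise, whether it enters before or after the measurement.

\subsection{Scanning and Subset Sensing}\label{sec:base}
The errors of both baselines are described by the following quantities.

\begin{definition}
Let $q_r=\prod_{i=0}^{r-1}\frac{K-i}{B-i}$ for $r\le K$, and let $q_r=0$ for $r>K$. Order the channels uniformly at random, and let $W$ be the number of used channels that precede the $L$th unused one. For $0\le M\le K$, let
\begin{align}\label{eq:Q}
Q(M,L)=\Pr[W>M]=\sum_{k>M}\frac{\binom Kk\binom{B-K}{M+L-k}}{\binom B{M+L}}.
\end{align}
\end{definition}

Thus $q_r$ is the probability that $r$ distinct random channels are all used, and $Q(M,1)=q_{M+1}$. Draw independent uniformly random unit vectors $\bg_i\in\C^{N_i}$. Almost surely, $\bg_i^T\bx_i\ne0$ for every $i\in\U$.

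\emph{Scanning} picks $M+1$ distinct channels at random and measures $\bg_i^T\bx_i$ for $M$ of them. It outputs a channel whose measurement is zero or, if there is none, the unmeasured channel. Its error probability is $q_{M+1}$ for every signal.

\emph{Subset sensing} picks a random set $\T$ of $M+L$ channels and takes the $M+1$ measurements $\by=\sum_{i\in\T}\bc_i\,\bg_i^T\bx_i$. Here, the $\bc_i\in\C^{M+1}$ are independent standard Gaussian vectors. It finds a smallest $\V\subseteq\T$ with $\by\in\operatorname{span}\{\bc_i:i\in\V\}$ and, if possible, outputs $L$ channels from $\T\setminus\V$.

The analysis is the standard one for recovery with one spare measurement~\cite{baron}. Suppose that $|\V|\le M$ and that $\V$ misses some $i\in\U\cap\T$. Conditioned on everything but $\bc_i$, the vector $\by$ has a density on $\C^{M+1}$, so it almost surely lies outside the span. Hence, the scheme finds $\V=\U\cap\T$ whenever $|\U\cap\T|\le M$. Its error probability is at most $Q(M,L)$.

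\section{Limits of Compressive Whitespace Detection}
We now state the minimax result, the equivalence from which it follows, and its counterpart for Gaussian signals.

\subsection{The Minimax Error}
The proof of the following theorem is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For all block sizes, $0\le M\le K$, and $1\le L\le B-K$, we have
\begin{gather}
P^\star(M,1)=q_{M+1}=\binom K{M+1}\Big/\binom B{M+1},\label{eq:one}\\
P^\star(M+1,L)\le Q(M,L)\le P^\star(M,L).\label{eq:many}
\end{gather}
The upper bounds on $P^\star$ are achieved by nonadaptive schemes.
\end{theorem}

Let $M_\delta$ be the smallest $M\ge0$ with $\Pr[W>M]\le\delta$. By~\eqref{eq:many}, the least number of measurements that guarantees error probability at most $\delta$ is $M_\delta$ or $M_\delta+1$. In words, one pays for the used channels that a random search would meet before collecting $L$ unused ones. Adaptivity saves at most one measurement.

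\subsection{Linear Measurements Are First-Hit Queries}
Counting dimensions does not prove Theorem~\ref{thm:main}. A measurement that mixes channels gives statistical evidence about all of them, and Section~\ref{sec:example} shows that this evidence can be enough to beat scanning. The following notion captures what remains of it when the amplitudes are unknown.

\begin{definition}
A \emph{first-hit query} is an ordered list of distinct channels. Its answer is the first listed channel that lies in $\U$, or ``none.'' A \emph{strategy} asks such queries adaptively, possibly at random, and then produces an output.
\end{definition}

Let $\X_\Delta(\U)$ be the set of signals with used set $\U$ that satisfy $1/\Delta\le\|\bx_i\|_2\le1$ for all $i\in\U$. The next theorem applies to all $\U\subseteq[B]$ and to any finite set of outputs. Its proof is in Appendix~\ref{app:equiv}.

\begin{theorem}\label{thm:equiv}
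Let $M\ge1$ and $0<\varepsilon<1$.

(a) For every $\Delta\ge1$ and every strategy with $M$ queries, there is a scheme with $M$ measurements that reproduces the output of the strategy with probability at least $1-\varepsilon$, for every $\U$ and every $\bx\in\X_\Delta(\U)$.

(b) There are a number $\Delta$ with
\begin{align*}
\log\Delta=O\big(MB\varepsilon^{-1}\log^2(2MB/\varepsilon)\big)
\end{align*}
and a distribution $\nu$ on $\{\xi\in\C:1/\Delta\le|\xi|\le1\}$, both depending only on $(B,M,\varepsilon)$, with the following property. Fix any unit vectors $\bs_i\in\C^{N_i}$, and let the used blocks be $\bx_i=\xi_i\bs_i$ with independent $\xi_i\sim\nu$. For every scheme with $M$ measurements, there is a strategy with $M$ queries such that, for every $\U$, the two outputs are within total variation distance $\varepsilon$.
\end{theorem}

Consider any bounded loss that depends on $\U$ and on the output. By Theorem~\ref{thm:equiv}, its minimax risk with $M$ measurements at dynamic range $\Delta$ converges, as $\Delta\to\infty$, to its minimax risk with $M$ first-hit queries. In particular, the limiting error for $L$ unused channels is exactly $Q(M,L)$. Note that the hard signals may have known waveforms $\bs_i$. Only their gains and phases are unknown.

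The strategy in (b) is Algorithm~\ref{alg:sim}. It invents amplitudes, performs Gaussian elimination on the rows requested by the scheme, and answers as if each reduced row saw only its strongest used channel. The difficulty is that the scheme has infinite precision and chooses its rows in response to these answers, so approximately correct answers are not enough. We show that the answers are the \emph{exact} measurements of a slightly different signal, whose distribution is nearly the right one.

\begin{algorithm}[tp]
\caption{Simulating a Scheme with First-Hit Queries}\label{alg:sim}
\begin{algorithmic}[1]
\STATE draw $\xi_1,\ldots,\xi_B$ i.i.d.\ from \eqref{eq:mu} and set $r=0$
\FOR{$m=1,\ldots,M$}
\STATE get the next row $\ba\in\C^B$ from the scheme
\STATE find $c_1,\ldots,c_r$ such that $\ba'=\ba-\sum_{k\le r}c_k\bb_k$ vanishes at the pivots $i_1,\ldots,i_r$
\STATE $y_m=\sum_{k\le r}c_k\xi_{i_k}$
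\STATE query $\{j:a'_j\ne0\}$, ordered by decreasing $|a'_j\xi_j|$ with ties broken by index
\IF{the answer is a channel $i$}
\STATE $r\leftarrow r+1$,\quad $i_r=i$,\quad $\bb_r=\ba'/a'_i$
\STATE $y_m\leftarrow y_m+a'_i\xi_i$
\ENDIF
\STATE pass $y_m$ to the scheme
\ENDFOR
\RETURN the output of the scheme
\end{algorithmic}
\end{algorithm}

The equivalence also settles the case of nonuniform or correlated occupancy. The proof is in Appendix~\ref{app:main}.

\begin{corollary}\label{cor:prior}
Let $\U$ have any known distribution on the subsets of $[B]$, and let $L=1$ and $M<B$. The smallest error probability that a scheme can guarantee for all conditional distributions of $\bx$ given $\U$ is
\begin{align*}
\min_{|\T|=M+1}\Pr[\T\subseteq\U].
\end{align*}
It is attained by scanning a minimizing set $\T$.
\end{corollary}

\subsection{Gaussian Signals}
The dynamic range in Theorem~\ref{thm:equiv}(b) is far beyond that of any receiver. We therefore also consider the \emph{Gaussian model}. Here, $\U$ is uniform among the sets of size $K$, and the used blocks are independent Gaussian vectors with arbitrary known nonzero covariance matrices. The proof of the next theorem, which is independent of Theorem~\ref{thm:equiv}, is in Appendix~\ref{app:gauss}.

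\begin{theorem}\label{thm:gauss}
Consider the Gaussian model with $1\le M<K$.

(a) For $L=1$, every nonadaptive scheme has error probability at least $q_{M+1}$. Hence, scanning is exactly optimal.

(b) For $L=1$, every scheme has error probability at least
\begin{align}\label{eq:adaptive}
q_{M+1}\Big(\frac{K-M}{B-M}\Big)^M\ge q_{2M+1}.
\end{align}

(c) For any $L$, error probability at most $\delta$ requires
\begin{align*}
\kappa M+1\ge(1-\delta)\,\frac{L(K+1)}{B-K},
\end{align*}
where $\kappa=1$ for nonadaptive schemes and $\kappa=2$ in general.
\end{theorem}

By conditioning, these bounds extend to random covariances that are independent of $\U$, and thus to any such model of path loss and shadowing. They also extend to channels that are used independently with probability $p$. Conditioning on $|\U|$ then gives the bounds $p^{M+1}$ in (a) and $p^{2M+1}$ in (b), provided that $B>2M$.

\section{Results}
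We now evaluate the limits in a few cases. All numbers are computed from the formulas above.

\subsection{One Unused Channel}
The experiments in~\cite{lmp} have $B=20$ channels, at most five of them used, and take $50$ to $150$ measurements. Table~\ref{tab} shows the limits for $K=5$. Without noise, five measurements give zero error. Any further measurements are thus a cost of noise or of restrictions on the hardware.

\begin{table}[tp]
\caption{Error probability for $B=20$, $K=5$, and $L=1$}\label{tab}
\centering
\begin{tabular}{ccc}
\hline
$M$ & Scanning, $q_{M+1}$ & Adaptive Gaussian bound \eqref{eq:adaptive}\\
\hline
1 & $5.3\cdot10^{-2}$ & $1.1\cdot10^{-2}$\\
2 & $8.8\cdot10^{-3}$ & $2.4\cdot10^{-4}$\\
3 & $1.0\cdot10^{-3}$ & $1.7\cdot10^{-6}$\\
4 & $6.4\cdot10^{-5}$ & $9.8\cdot10^{-10}$\\
\hline
\end{tabular}
\end{table}

The dense matrices favored in CS can be far from these limits. Suppose that $\bA$ is fixed and that the submatrix $\bA_\U$ has rank $M$ for every set $\U$ of size $K$. For each $\U$, draw a standard Gaussian $\by$, and let the used part of $\bx$ be the minimum-norm solution of $\bA_\U\bx_\U=\by$ plus a standard Gaussian vector in the kernel of $\bA_\U$. Almost surely, all $K$ blocks are nonzero, and $\by$ is independent of $\U$. Every decoder, including ZD-GroTh and LMP, then has worst-case error at least $K/B$, which is that of guessing.

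\subsection{Many Unused Channels}
Let $K/B\to p\in(0,1)$ and $L\to\infty$. The law of large numbers for sampling without replacement gives $W/L\to p/(1-p)$ in probability. For every fixed error level in $(0,1)$, Theorem~\ref{thm:main} shows that each measurement yields asymptotically
\begin{align*}
L/M\to(1-p)/p
\end{align*}
unused channels. By Theorem~\ref{thm:gauss}(c), this is also the best yield of a sensing matrix for Gaussian signals at vanishing error probability.

For comparison, scanning yields $1-p$ channels per measurement. Waiting for a pool of $n$ channels to measure zero, as in~\cite{zb}, yields at most $n(1-p)^n$ on average. For small $p$, this falls short of the optimum by a factor of about~$e$.

\subsection{An Adaptive Scheme That Beats Scanning}\label{sec:example}
Theorem~\ref{thm:gauss}(a) is false for adaptive schemes. The following example borrows the idea of screening pairs from~\cite{gxl}. Let $B=4$, $K=3$, and $M=2$, with scalar Gaussian channels of unit variance. First measure $y_1=x_1+x_2$.
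\begin{itemize}
\item If $|y_1|^2\le\ln16$, measure $x_1$, which also reveals $x_2$. Output the one that is zero, or channel 3 if neither is.
\item Otherwise, measure $x_3$. Output channel 3 if it is zero, and channel 4 if not.
\end{itemize}
If the unused channel is 1, 2, 3, or 4, then the error probability is $1/16$, $1/16$, $0$, or $3/4$, respectively. The average is $7/32$, which is below $q_3=1/4$. By Theorem~\ref{thm:main}, no such gain can hold for all amplitudes.

\section{Conclusions}
We have determined the minimax error of identifying an unused channel from linear measurements, and the cost of identifying $L$ of them to within one measurement. For one channel, compression offers no advantage over scanning in the worst case, and no sensing matrix offers one for Gaussian signals. For many channels, it improves on scanning by the inverse of the occupancy rate. The equivalence with first-hit queries gives a precise form to the observation in~\cite{lmp} that dynamic range limits whitespace detection, and it applies to any other inference about the support.

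Three questions remain open. Our lower bounds hold with noise, but we do not claim that they are tight at a given signal-to-noise ratio. The exact gain from adaptivity for Gaussian signals is unknown. Finally, for $L>1$ and no known bound on the dynamic range, \eqref{eq:many} leaves a gap of one measurement.

\appendices

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:prior}}\label{app:main}
The upper bounds in Theorem~\ref{thm:main} were shown in Section~\ref{sec:base}. For the lower bounds, let $\U$ be uniform among the sets of size~$K$. By Theorem~\ref{thm:equiv}(b) with $\varepsilon\to0$, it suffices to show that every strategy with $M$ queries errs with probability at least $Q(M,L)$. (For $M=0$, a scheme is already a strategy.) We may fix the randomness of the strategy.

Carry out each query by inspecting its channels one at a time until a used one appears. Afterwards, inspect the $L$ output channels, and finally all remaining channels. Record the status of each channel when it is first inspected. The next new channel is always determined by the record so far. Hence, the complete record is a uniformly random arrangement of $K$ used and $B-K$ unused symbols.

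Each query adds at most one used symbol to the record. If the output is correct, then, once it has been inspected, the record has at most $M$ used and at least $L$ unused symbols. The $L$th unused symbol is then preceded by at most $M$ used ones, which has probability $1-Q(M,L)$. This proves \eqref{eq:one} and~\eqref{eq:many}.

There is also a strategy with error exactly $Q(M,L)$ for every $\U$. It orders the channels at random, finds the first $M$ used ones with $M$ queries, and outputs the first $L$ other channels. This justifies the limit stated after Theorem~\ref{thm:equiv}.

For Corollary~\ref{cor:prior}, scanning $\T$ errs exactly when $\T\subseteq\U$. Conversely, run a deterministic strategy with all channels used, so that every nonempty list returns its first entry. Let $\T$ be a set of size $M+1$ that contains these answers and the output. For every $\U\supseteq\T$, the strategy receives the same answers and therefore errs. Theorem~\ref{thm:equiv}(b) transfers this bound to schemes.\qed

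\section{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}

\subsection{Proof of (a)}
We use the familiar device of geometrically decaying weights. Draw the vectors $\bg_i$ as in Section~\ref{sec:base}. There is a $\gamma\in(0,1]$, depending only on $\varepsilon$, $\Delta$, and the block sizes, such that for every $\bx\in\X_\Delta(\U)$ the event
\begin{align*}
\gamma\le|\bg_i^T\bx_i|\le1\quad\text{for all }i\in\U
\end{align*}
has probability at least $1-\varepsilon$. Assume this event.

For the list $(j_1,\ldots,j_n)$, measure $y=\sum_s\tau^s\bg_{j_s}^T\bx_{j_s}$ with $\tau=\gamma/5$. If the first used channel is $j_s$, then $|y|\in[\frac34\gamma\tau^s,\frac54\tau^s]$. These intervals are disjoint and exclude zero. If no listed channel is used, then $y=0$. Thus, $y$ determines the answer.

\subsection{Proof of (b)}
Absorbing the vectors $\bs_i$ into the rows, we may assume that all blocks are scalars. We may also fix the seed of the scheme, since the strategy can draw it. Set
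\begin{gather*}
\eta=\frac{\varepsilon}{8M},\qquad\theta=\frac\eta{2B},\qquad\alpha=\frac{\varepsilon}{4MB\ln(1/\theta)},\\
\Delta=2(4B/\varepsilon)^{1/\alpha},
\end{gather*}
and consider the probability density
\begin{align}\label{eq:mu}
\mu(\xi)=\frac\alpha{2\pi}|\xi|^{\alpha-2},\qquad0<|\xi|\le1.
\end{align}
It satisfies $\Pr[|\xi|\le t]=t^\alpha$ for $0\le t\le1$. Let $\nu$ be $\mu$ conditioned on $|\xi|\ge1/\Delta$.

In Algorithm~\ref{alg:sim}, the vector $\bb_k$ has entry $1$ at $i_k$ and entry $0$ at $i_1,\ldots,i_{k-1}$. The coefficients $c_k$ therefore exist and are unique, and the pivots are distinct. The algorithm accesses $\U$ only through its $M$ queries.

Now fix $\U$. The answers and the values $y_m$ depend only on $\bxi=(\xi_j)_{j\in\U}$. We write $\mu_\U$ for the product density of $\bxi$.

\emph{Step 1: The simulated values are exact measurements.}
After the run, define $\bx=\Phi(\bxi)$ as follows. Set $x_j=0$ for $j\notin\U$ and $x_j=\xi_j$ for all nonpivots $j\in\U$. Then, for $k=r,\ldots,1$, set
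\begin{align}\label{eq:back}
x_{i_k}=\xi_{i_k}-\sum_{j\in\U\setminus\{i_1,\ldots,i_k\}}b_{k,j}x_j.
\end{align}
This gives $\bb_k^T\bx=\xi_{i_k}$ for all $k$. If a query is answered by ``none,'' then $\ba'$ vanishes on $\U$ and $\ba'^T\bx=0$. If it is answered by $i$, then $\ba'^T\bx=a'_i\xi_i$. In both cases, $y_m=\ba^T\bx$. By induction on $m$, the scheme applied to the signal $\Phi(\bxi)$ requests the same rows and has the same output as in the simulation.

\emph{Step 2: Near ties are rare.}
Let $\G$ be the set of all $\bxi$ that satisfy
\begin{align}
2/\Delta\le|\xi_j|&\le1/2&&\text{for all }j\in\U,\label{eq:g1}\\
|b_{k,j}\xi_j|&\le\theta|\xi_{i_k}|&&\text{for all }k\text{ and }j\in\U\setminus\{i_k\}.\label{eq:g2}
\end{align}
Condition~\eqref{eq:g1} fails with probability at most $B(2/\Delta)^\alpha+B\alpha\ln2\le\varepsilon/2$.

For~\eqref{eq:g2}, fix a step $m$ and a channel $j\in\U$. Consider the auxiliary run with used set $\U\setminus\{j\}$. Its answers and reduced rows do not depend on $\xi_j$. Let $u$ be the minimum of $1$ and of the ratios
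\begin{align*}
\max_{l\in\U\setminus\{j\}}|a'_l\xi_l|\,\big/\,|a'_j|
\end{align*}
over those of its first $m$ steps in which $a'_j\ne0$. An empty maximum is zero. The number $u$ is independent of $\xi_j$.

Suppose that step $m$ of the actual run creates a pivot $i_k\ne j$ and that $(k,j)$ violates~\eqref{eq:g2}. Then $b_{k,j}\ne0$, so $j$ is not an earlier pivot either. Consequently, the two runs agree during the first $m$ steps, and $|\xi_j|\le u$. The ratio at step $m$ is $|\xi_{i_k}|/|b_{k,j}|$, so the violation also gives $|\xi_j|>\theta u$. Given $u$, the event $\theta u<|\xi_j|\le u$ has probability
\begin{align*}
u^\alpha(1-\theta^\alpha)\le\alpha\ln(1/\theta).
\end{align*}
A union bound over $(m,j)$ shows that \eqref{eq:g2} fails with probability at most $\varepsilon/4$. Hence, $\Pr[\bxi\notin\G]\le3\varepsilon/4$.

\emph{Step 3: $\Phi$ barely changes the density.}
Let $\bxi\in\G$ and $\bx=\Phi(\bxi)$. We claim that
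\begin{align}\label{eq:close}
|x_j-\xi_j|\le\eta|\xi_j|\quad\text{for all }j\in\U.
\end{align}
This is clear for nonpivots. For pivots, use downward induction on $k$. All terms in the sum in~\eqref{eq:back} have $|x_j|\le2|\xi_j|$, so \eqref{eq:g2} bounds the sum by $2B\theta|\xi_{i_k}|=\eta|\xi_{i_k}|$.

By \eqref{eq:g1} and~\eqref{eq:close}, we have $\bx\in\X_\Delta(\U)$. Since at most $M$ coordinates change and $0<\alpha<2$, we also have
\begin{align}\label{eq:dens}
\mu_\U(\Phi(\bxi))\ge(1+\eta)^{-2M}\mu_\U(\bxi)\ge(1-\varepsilon/4)\,\mu_\U(\bxi).
\end{align}
Here and below, we regard $\Phi(\bxi)$ as an element of $\C^\U$.

\emph{Step 4: On $\G$, the map $\Phi$ is injective and preserves volume.}
Given $\bx=\Phi(\bxi)$ with $\bxi\in\G$, we can reconstruct the run step by step. The earlier steps determine $\ba$ and $\ba'$. The answer is ``none'' if $\ba'$ vanishes on $\U$. Otherwise, it is the unique maximizer of $|a'_jx_j|$, by \eqref{eq:g2}, \eqref{eq:close}, and $\theta(1+\eta)<1-\eta$. The value passed to the scheme is $\ba^T\bx$. At the end, we recover $\xi_{i_k}=\bb_k^T\bx$ for the pivots and $\xi_j=x_j$ for the nonpivots. This proves injectivity.

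Next, split $\G$ into finitely many parts according to the sequence of answers. For a fixed sequence, $\bb_k$ is a measurable function of $\xi_{i_1},\ldots,\xi_{i_{k-1}}$ alone. Extend this function to all arguments by forcing these answers, and by taking $\bb_k$ to be the $i_k$th unit vector whenever $a'_{i_k}=0$.

Perform the updates~\eqref{eq:back} in place, for $k=r,\ldots,1$. When coordinate $i_k$ is updated, the coordinates $i_1,\ldots,i_{k-1}$ still hold their original values. Each update therefore shifts one coordinate by a measurable function of the other current coordinates. By Fubini's theorem, such a shear is a bijection that preserves Lebesgue measure. So $\Phi$ agrees on each part with a measure-preserving bijection of $\C^\U$. By injectivity, the images of the parts are disjoint. Thus, for every measurable $F\ge0$,
\begin{align}\label{eq:cov}
\int_{\Phi(\G)}F(\bx)\,d\bx=\int_\G F(\Phi(\bxi))\,d\bxi.
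\end{align}

\emph{Step 5: Comparing the outputs.}
Let $\mathcal O$ be any set of outputs, and let $o(\bx)$ be the output of the scheme on $\bx$. On $\X_\Delta(\U)$, the product density of $\nu$ is at least $\mu_\U$. Using \eqref{eq:cov}, \eqref{eq:dens}, and Steps 1 and 2, we obtain
\begin{align*}
\Pr\nolimits_\nu[o(\bx)\in\mathcal O]&\ge\int_{\Phi(\G)}\one\{o(\bx)\in\mathcal O\}\,\mu_\U(\bx)\,d\bx\\
&\ge(1-\varepsilon/4)\Pr[\bxi\in\G,\ o(\Phi(\bxi))\in\mathcal O]\\
&\ge\Pr[\text{the strategy's output is in }\mathcal O]-\varepsilon.
\end{align*}
Since $\mathcal O$ is arbitrary, the total variation distance is at most~$\varepsilon$.\qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
Every Gaussian block is a linear image of a standard Gaussian vector in $\C^d$, where $d=\max_iN_i$. Absorbing these maps into the rows, we may assume that all used blocks are standard Gaussian in $\C^d$.

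For (a) and (b), we fix the seed and let $j(\by)$ be the output. We may assume that the rows are orthonormal. Indeed, we can apply Gram--Schmidt as they arrive and replace a dependent row by a new orthogonal unit vector, which loses no information.

Let $\bA_i$ be the block of columns of channel $i$. For $\V\subseteq[B]$, define $\bS_\V=\sum_{i\in\V}\bA_i\bA_i^H$, $D_\V=\det\bS_\V$, and
\begin{align*}
h_\V(\by)=\pi^{-M}\exp(-\by^H\bS_\V^{-1}\by).
\end{align*}
If $D_\V=0$, we set both $h_\V$ and $h_\V/D_\V$ to zero. The quantities $D_\V$ and $h_\V$ are nondecreasing in $\V$, and $D_\V\le1$. For a set $\T$ of columns, let $\ch(\T)$ be the set of channels to which they belong. The Cauchy--Binet formula gives
\begin{align}\label{eq:cb}
D_\V=\sum_{|\T|=M}w_\T\,\one\{\ch(\T)\subseteq\V\},
\end{align}
where $w_\T$ is the squared modulus of the minor of $\bA$ with columns $\T$, and $\sum_\T w_\T=1$.

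For an adaptive scheme, we evaluate these quantities at the matrix $\bA=\bA(\by)$ that it selects along $\by$. Given $\U$ and the earlier measurements, the next measurement has the same Gaussian law as if these rows had been fixed in advance. Where $D_\U>0$, all conditional variances are positive, and the conditional densities multiply to $h_\U(\by)/D_\U$. For every scheme, we therefore have
\begin{align}\label{eq:err}
\Pr[\text{error}]\ge\int_{\C^M}\E_\U\Big[\one\{j(\by)\in\U\}\frac{h_\U(\by)}{D_\U}\Big]d\by.
\end{align}

\subsection{Proof of (a)}
Here $\bA$ is fixed, so $\int h_\V=D_\V$. Let channel $k$ maximize $D_{[B]\setminus\{k\}}$, and call the maximum $D_*$. We have $D_*>0$ by \eqref{eq:cb} and $M<B$. Since $\U$ omits some channel, $D_\U\le D_*$.

Let $\mathcal F$ be the family of subsets of $[B]\setminus\{k\}$ of size $K-1$. Given a channel $j$, map $\V\in\mathcal F$ to $\V\cup\{j\}$ if $j\notin\V$, and to $\V\cup\{k\}$ otherwise. This map is injective. The image of $\V$ has size $K$ and contains both $\V$ and $j$. Hence, for every $j$,
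\begin{align*}
\sum_{|\U|=K,\ j\in\U}\frac{h_\U(\by)}{D_\U}\ge\frac1{D_*}\sum_{\V\in\mathcal F}h_\V(\by).
\end{align*}
The right-hand side does not depend on $j$, and its integral is $\sum_{\V\in\mathcal F}D_\V/D_*$.

If $k\notin\ch(\T)$, then at least $\binom{B-1-M}{K-1-M}$ members of $\mathcal F$ contain $\ch(\T)$, because $|\ch(\T)|\le M$. The weights of these sets $\T$ sum to $D_*$. By \eqref{eq:cb} and~\eqref{eq:err},
\begin{align*}
\Pr[\text{error}]\ge\binom{B-1-M}{K-1-M}\Big/\binom BK=q_{M+1}.
\end{align*}

\subsection{Proof of (b)}
Let $\rho=(K-M)/(B-M)$. We bound the integrand in~\eqref{eq:err} by a function that depends on neither $\bA$ nor $j$. To do so, we average inverse matrices with determinant weights, a device known from volume sampling~\cite{dw}.

Fix $\by$, $\bA=\bA(\by)$, and $j=j(\by)$. Multiplying $\bA$ and $\by$ by the same unitary matrix leaves the integrand unchanged, so assume that only the last entry of $\by$ can be nonzero. Define $D'_\U$ and $w'_{\T'}$ like $D_\U$ and $w_\T$, but from the first $M-1$ rows of $\bA$. Empty determinants equal one. If $D_\U>0$, Cramer's rule gives
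\begin{align*}
\by^H\bS_\U^{-1}\by=\|\by\|_2^2\,D'_\U/D_\U.
\end{align*}
Let $\T$ and $\T'$ be random sets of columns with distributions $w$ and $w'$. Put $n=|\ch(\T)\cup\{j\}|$ and $n'=|\ch(\T')\cup\{j\}|$. By~\eqref{eq:cb},
\begin{align*}
Z&:=\E_\U[\one\{j\in\U\}D_\U]=\E[q_n],\\
Z'&:=\E_\U[\one\{j\in\U\}D'_\U]=\E[q_{n'}].
\end{align*}
Since $n\le M+1$, we have $Z\ge q_{M+1}>0$.

The distributions $w'$ and $w$ are the determinantal measures of two nested row spaces. By a theorem of Lyons~\cite{lyons03}, \cite[Thm.~2.7]{lyons14}, the determinantal measure of a subspace is stochastically dominated by that of any larger subspace. Equivalently, by Strassen's theorem, the two sets can be coupled so that $\T'\subseteq\T$. Under this coupling, $n\le n'+1$ and $n'\le M$. Hence,
\begin{align*}
q_n\ge q_{n'+1}=q_{n'}\frac{K-n'}{B-n'}\ge\rho\,q_{n'},
\end{align*}
and so $Z\ge\rho Z'$.

We now use $1/D_\U\ge D_\U$ and apply Jensen's inequality under the distribution of $\U$ reweighted by $\one\{j\in\U\}D_\U/Z$. This yields
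\begin{align*}
\E_\U\Big[\one\{j\in\U\}\frac{h_\U(\by)}{D_\U}\Big]
&\ge\E_\U[\one\{j\in\U\}D_\U h_\U(\by)]\\
&\ge\pi^{-M}Z\exp(-\|\by\|_2^2Z'/Z)\\
&\ge\pi^{-M}q_{M+1}\exp(-\|\by\|_2^2/\rho).
\end{align*}
In the second line, the contribution to $Z'$ of sets with $D_\U=0$ only weakens the bound. Integration over $\by$ gives $q_{M+1}\rho^M$. This is at least $q_{2M+1}$, because $(K-i)/(B-i)\le\rho$ for $M\le i\le K$.

\subsection{Proof of (c)}
Take a scheme that identifies $L$ unused channels with probability at least $1-\delta$. We use it to find the single unused channel in the Gaussian model with $K+1$ channels, $K$ of which are used.

Place these $K+1$ channels among $B$ positions by a uniformly random injection, fill the other positions with zeros, and run the scheme. If its output contains one of the original channels, report that channel. Otherwise, guess. The new scheme takes $M$ measurements, and it is nonadaptive if the given one is.

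The padded signal follows the Gaussian model with parameters $(B,K)$. Given this signal and the seed of the given scheme, the position of the original unused channel is uniform among the $B-K$ unused positions. The new scheme thus succeeds with probability at least $(1-\delta)L/(B-K)$.

With $K+1$ channels, we have $1-q_r\le r/(K+1)$. Parts (a) and (b) therefore bound the success probability by $(\kappa M+1)/(K+1)$, which proves the claim.\qed

\end{document}
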